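# A DIMENSION-FREE PRECONDITIONER AND A SUPERFAST NEWTON SOLVER FOR BLOCK TOEPLITZ AND KYP BARRIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton system of the logarithmic barrier on positive definite block Toeplitz matrices, block Hankel matrices, or dual variables of a controllable Kalman–Yakubovich–Popov (KYP) inequality is written as a least squares problem. One Riccati equation is shown to yield a Lyapunov preconditioner for this problem with condition number at most 9, whatever the dimensions and the data. Two consequences are derived, in exact arithmetic. First, a frequency-domain optimization problem with $N$ states, $m$ inputs, and $p$ parameters can be solved, from a well-centered starting point, by a path-following method whose iterations cost $O((p+1)(N+m)^3+p^2(N+m)^2)$ flops. The objective must depend on the parameters only. Second, the Newton system of a block Toeplitz matrix with $n+1$ blocks of order $m$ and condition number $\kappa$ can be solved to relative accuracy $\delta$ in $nm^3\log^{O(1)}(nm\kappa/\delta)$ flops.

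**Key words.** convex optimization, positive polynomials, Toeplitz matrices, Riccati equation, Hardy inequality, preconditioning

**AMS subject classifications.** 15A24, 65F08, 65Y20, 90C22

## 1. Introduction

The subject of this paper is the linear system solved at each step of an interior-point method over positive pseudopolynomial matrices. Genin, Hachez, Nesterov, and Van Dooren [6] showed that the cone dual to the nonnegative $m\times m$ pseudopolynomials of degree $n$ consists of nonnegative block Toeplitz or block Hankel matrices. They evaluated the gradient of the barrier $-\ln\det T$ in $O(m^3n\log^2n)$ flops. The Newton direction remained expensive. It is obtained in [6] either by factoring a Hessian of order up to $(2n+1)m^2$, at a cost of up to $O(n^3m^6)$ flops, or by a number of conjugate gradient steps for which no bound is given.

Later work has mostly accelerated the assembly of this Hessian and then factored it [1, 16, 18], or has updated its inverse by fast matrix multiplication [12]. The situation is similar for KYP inequalities with $N$ states and $m$ inputs. Vandenberghe et al. [20] reach $O(N^3)$ flops per iteration for a single input, but in general their reduced system has order about $Nm$, so that its factorization costs $O(N^6)$ flops when $m$ is comparable to $N$. The Newton step toward the analytic center in [3] is written as a Kronecker system of order $N^2$. Iterative solvers have been used in [5, 11, 21], to our knowledge without a bound on the number of steps that is independent of the data and of the dimensions. Cutting plane methods [13] avoid the Newton system and remain attractive when there are few parameters. The comparisons made here concern interior-point methods.

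The aim of this paper is to provide such a bound and to draw its algorithmic consequences. When the scaling matrix is itself Toeplitz or Hankel, as it is in [6], it turns the underlying state-space system into a lossless one. For lossless systems, a matrix form of Hardy's inequality compares the Newton operator with the square of a single Lyapunov operator. The use of a Riccati equation to prove a Hardy inequality is classical for scalar functions (see [10] for the inequality). The matrix inequality and the resulting preconditioner appear to be new.

In section 2, the three usual contours are put in a common state-space form, and the Newton system is reduced to a least squares problem.

In section 3, the preconditioned problem is shown to have condition number at most 9, and this constant is shown to be sharp for the preconditioner considered. Conjugate gradients therefore gain one bit per step. A bounded condition number persists for scaling matrices that are only close to structured ones.

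In section 4, this result is applied to optimization over positive transfer functions. For a fixed number of parameters, each iteration has cubic cost for any number of inputs. The Lyapunov variable must be free and must not appear in the objective.

In section 5, the block Toeplitz Newton system is solved in $nm^3$ flops times a polylogarithmic factor in the dimensions, the condition number, and the accuracy. Up to this factor, the Newton direction costs no more than the gradient in [6]. This section borrows the passage from Toeplitz to hierarchical matrices [4], the sign iteration [17] in hierarchical arithmetic [7], and iteration with truncation [9].

All operation counts refer to exact arithmetic. As is customary, a dense Schur or singular value decomposition has cubic cost, and so does a dense Riccati or Lyapunov equation.

## 2. Positive transfer functions and their Newton systems

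Let $j=\sqrt{-1}$ and $\langle X,Y\rangle\doteq\operatorname{Re}\operatorname{tr}X^*Y$. The Frobenius norm is denoted $\|\cdot\|$ and the spectral norm $\|\cdot\|_2$.

### 2.1. Imaginary axis

Let $A\in\mathbb C^{N\times N}$ and $B\in\mathbb C^{N\times m}$ form a controllable pair, and set $\nu\doteq N+m$. On Hermitian matrices, define the operator $\mathcal K$ and its adjoint by

$$
\mathcal K(X)\doteq\begin{bmatrix}A^*X+XA&XB\\B^*X&0\end{bmatrix},\qquad
\mathcal K^*(Z)=AZ_{11}+Z_{11}A^*+BZ_{21}+Z_{12}B^*.
\tag{2.1}
$$

Controllability makes $\mathcal K$ injective. The KYP lemma [22] states that

$$
\Phi_M(j\omega)\doteq\begin{bmatrix}(j\omega I-A)^{-1}B\\I\end{bmatrix}^*M\begin{bmatrix}(j\omega I-A)^{-1}B\\I\end{bmatrix}
$$

is nonnegative for all real $\omega$ at which it is defined if and only if $M+\mathcal K(X)\succeq0$ for some Hermitian $X$.

A Hermitian matrix $Z$ with $\mathcal K^*(Z)=0$ will be called a *moment matrix*. These matrices form a space of dimension $m(2N+m)$. The nonnegative ones make up the dual cone, with barrier $-\ln\det Z$.

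### 2.2. Real axis

Take $N=nm$ and $[A\;\,B]=j[0\;\,I_N]$. The blocks of $\mathcal K^*(Z)$ are $j(Z_{i+1,l}-Z_{i,l+1})$. Hence the moment matrices are the Hermitian block Hankel matrices.

### 2.3. Unit circle

Take again $N=nm$, and let $E_0=[I_N\;\,0]$ and $E_1=[0\;\,I_N]$. A Hermitian matrix $T$ is block Toeplitz if and only if $E_0TE_0^*=E_1TE_1^*$, that is,

$$
(E_1+E_0)T(E_1-E_0)^*+(E_1-E_0)T(E_1+E_0)^*=0.
$$

Let $z_k=e^{2\pi jk/(n+1)}$. Let $\mathcal F$ be the unitary matrix with block columns $(n+1)^{-1/2}[I,z_kI,\dots,z_k^nI]^T$, in the order $k=1,\dots,n,0$.

Write $E_0\mathcal F=[G\;\,G_0]$ and $D=\operatorname{diag}(z_1I,\dots,z_nI)$. Then $E_1\mathcal F=[GD\;\,G_0]$, the Vandermonde matrix $G$ is invertible, and $G_0=-GD[I,\dots,I]^T$. It follows that

$$
(E_1-E_0)\mathcal F=G(D-I)[I\;\,0],\qquad (E_1+E_0)\mathcal F=G(D-I)[A\;\,B],
$$

where

$$
A=j\Omega,\quad \Omega=\operatorname{diag}(\omega_kI_m)_{k=1}^n,\quad
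B=\big[-(1+j\omega_k)I_m\big]_{k=1}^n,\quad \omega_k=-\cot\frac{\pi k}{n+1}.
\tag{2.2}
$$

Thus $T$ is block Toeplitz if and only if $\mathcal F^*T\mathcal F$ is a moment matrix of the controllable pair (2.2). Note that $|\omega_k|\le n+1$ and $\omega_{k+1}-\omega_k\ge\pi/(n+1)$.

### 2.4. The Newton system

Let $W\succ0$ be a moment matrix and let $C$ be Hermitian. The Newton system of the barrier at $W$ asks for the moment matrix $U$ such that

$$
\langle W^{-1}UW^{-1},U'\rangle=\langle C,U'\rangle\quad\text{for all moment matrices }U'.
\tag{2.3}
$$

Errors are measured in the local norm $\|U\|_W\doteq\|W^{-1/2}UW^{-1/2}\|$.

Any $W\succ0$, moment matrix or not, can be factored as

$$
W=VV^*,\qquad V=\begin{bmatrix}L&0\\FL&L_2\end{bmatrix},\qquad L=W_{11}^{1/2},\quad F=W_{21}W_{11}^{-1}.
$$

The *normalized pair*

$$
\hat A\doteq L^{-1}(A+BF)L,\qquad \hat B\doteq L^{-1}BL_2
\tag{2.4}
$$

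is controllable. Its operator $\hat{\mathcal K}$ satisfies

$$
V^*\mathcal K(X)V=\hat{\mathcal K}(LXL),\qquad \mathcal K^*(V\Delta V^*)=L\hat{\mathcal K}^*(\Delta)L.
$$

Taking $\Delta=I$ shows that *$W$ is a moment matrix if and only if $\hat A+\hat A^*=0$.*

**Lemma 2.1.** *Let $\Delta_0=V^*CV$, let $X_*$ minimize $\|\Delta_0+\hat{\mathcal K}(X)\|$, and set $\Delta_*=\Delta_0+\hat{\mathcal K}(X_*)$. Then $U=V\Delta_*V^*$ solves (2.3).*

*Proof.* The normal equation $\hat{\mathcal K}^*(\Delta_*)=0$ says that $U$ is a moment matrix. Moreover, $W^{-1}UW^{-1}=V^{-*}\Delta_*V^{-1}$ differs from $C$ by an element of the range of $\mathcal K$, which is orthogonal to all moment matrices. ∎

Since $\|V\Delta V^*\|_W=\|\Delta\|$, the error in the residual equals the error in $U$ in the local norm.

## 3. A Hardy inequality and the preconditioner

As $(\hat A,\hat B)$ is controllable, the Riccati equation

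$$
\hat A\Theta+\Theta\hat A^*-\Theta^2+\hat B\hat B^*=0
\tag{3.1}
$$

has a unique solution $\Theta\succ0$, and $A_+\doteq\hat A-\Theta$ has its eigenvalues in the open left half-plane [14]. The preconditioner is built from the invertible Lyapunov operator

$$
\mathcal L(X)\doteq A_+^*X+XA_+.
$$

The distance of $W$ to the moment matrices is measured by

$$
\beta(W)\doteq\min\{\|W^{-1/2}ZW^{-1/2}-I\|_2:\ \mathcal K^*(Z)=0\}.
$$

This quantity is not needed to construct $\mathcal L$.

**Theorem 3.1.** *If $W\succ0$ is a moment matrix, then for all Hermitian $X$,*

$$
\|\hat{\mathcal K}(X)\|^2\le\|\mathcal L(X)\|^2\le9\,\|\hat{\mathcal K}(X)\|^2.
\tag{3.2}
$$

*For any $W\succ0$ with $\beta(W)\le1/40$, the same inequalities hold with the constants $1/2$ and $11$ in place of $1$ and $9$.*

*Proof.* Let us drop the hats and write $\beta=\beta(W)$ and $R=A^*X+XA$. Set

$$
a=\|R\|,\quad b=\|XB\|,\quad h=\|\Theta X\|,\quad
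g=\operatorname{tr}(X\Theta X\Theta),\quad e=\operatorname{tr}\big(X\Theta X(A+A^*)\big).
$$

Then $\tau^2\doteq\|\mathcal K(X)\|^2=a^2+2b^2$. Also $0\le g\le h^2$, because $\Theta\succ0$.

By (3.1), one has $2\langle A^*X,\Theta X\rangle=\operatorname{tr}X(A\Theta+\Theta A^*)X=h^2-b^2$. Since $2\langle XA,\Theta X\rangle=e$, this gives

$$
2\langle R,\Theta X\rangle=h^2-b^2+e.
\tag{3.3}
$$

Now $\mathcal L(X)=R-\Theta X-X\Theta$ and $\|\Theta X+X\Theta\|^2=2h^2+2g$. Expanding the square and using (3.3), one finds

$$
\|\mathcal L(X)\|^2=\tau^2+2g-2e.
\tag{3.4}
$$

Next, $e$ is estimated. There is a Hermitian $E$ with $\|E\|_2=\beta$ and $\mathcal K^*(I+E)=0$, so that $A+A^*=-\mathcal K^*(E)$. Therefore

$$
e=-2\langle\Theta X,\ XAE_{11}+XBE_{21}\rangle .
$$

Substituting $XA=R-A^*X$ and using (3.1) once more yields

$$
e=-2\langle\Theta X,\ RE_{11}+XBE_{21}\rangle+\operatorname{tr}\big(X(\Theta^2-BB^*)XE_{11}\big).
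$$

With $w=(a^2+b^2)^{1/2}$, it follows that

$$
|e|\le\beta\,(2hw+h^2+b^2).
\tag{3.5}
$$

By (3.3), $h^2\le2ah+b^2+|e|$. Set $\rho=(1+\beta)/(1-\beta)$. Then (3.5) gives $h^2\le2\rho wh+\rho b^2$. As $w^2+b^2=\tau^2$, one obtains $h\le\rho w+(\rho^2w^2+\rho b^2)^{1/2}\le2\rho\tau$. This is the Hardy inequality

$$
\|\Theta X\|\le2\rho\,\|\mathcal K(X)\|.
\tag{3.6}
$$

Inserting (3.6) in (3.5) gives $2|e|\le\gamma\tau^2$, where $\gamma=\beta(1+8\rho+8\rho^2)$. Finally, (3.4) shows that

$$
(1-\gamma)\tau^2\le\|\mathcal L(X)\|^2\le(1+8\rho^2+\gamma)\tau^2.
$$

For $\beta=0$, this is (3.2). For $\beta\le1/40$, one has $\gamma<0.46$ and $8\rho^2<8.85$. ∎

**Corollary 3.2.** *Let $W\succ0$ be a moment matrix. Apply conjugate gradients to the normal equation of Lemma 2.1, starting from $X=0$, with preconditioner $\mathcal L^*\mathcal L$. The residual $\Delta_k$ after $k$ steps satisfies*

$$
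\|V\Delta_kV^*-U\|_W\le2^{1-k}\,\|V^*CV\|.
$$

*The setup and each step cost $O(\nu^3)$ flops.*

*Proof.* The energy norm of the error is $\|\Delta_k-\Delta_*\|$, and its initial value is at most $\|\Delta_0\|$. The convergence factor for condition number 9 is $(3-1)/(3+1)=1/2$. The setup requires (2.4) and (3.1). A step requires two Lyapunov equations and a bounded number of matrix products. ∎

In particular, the convergence factor is unaffected by the ill-conditioning of positive definite Hankel matrices.

**Proposition 3.3.** *There are pairs $(A,B)$, with $W=I$ a moment matrix, for which the condition number of the preconditioned normal equation is arbitrarily close to 9.*

*Proof.* Let $A_{i,i+1}=-A_{i+1,i}=1$, the other entries being zero, and let $\Theta=\operatorname{diag}(2/i)_{i=1}^N$. Equation (3.1) holds with $BB^*=\Theta\operatorname{tridiag}(\frac12,1,\frac12)\Theta\succ0$.

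Take a nonzero real $x\in C_c^\infty(0,\infty)$ and an integer $J\ge1$. Set

$$
X_{il}=(-1)^{i-l}\,x\Big(\frac{i+l}{2k}\Big)\quad\text{for }|i-l|\le J,
$$

and $X_{il}=0$ otherwise, with $N$ large enough to contain the support. Let $I_0=\int x(s)^2s^{-2}ds$ and $I_1=\int x'(s)^2ds$. As $k\to\infty$, Riemann sums give, in the notation of the preceding proof,

$$
ka^2\to8JI_1,\qquad kb^2\to4I_0,\qquad kg\to4(2J+1)I_0.
$$

Letting then $J\to\infty$, one sees from (3.4) that $\|\mathcal L(X)\|^2/\|\mathcal K(X)\|^2$ approaches $1+2I_0/I_1$. The ratio $I_0/I_1$ can be made arbitrarily small. It can also be made arbitrarily close to 4, the sharp constant in Hardy's inequality [10]. Both choices are available for the same large $N$. ∎

Some restriction on $W$ is necessary. For $W=I$, $A=\operatorname{diag}(1,-1)$, and $B=\epsilon I$, the matrix $A_+$ is a multiple of the identity, and the preconditioned condition number is $1+2/\epsilon^2$.

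## 4. The optimization problem

Let $M_0,\dots,M_p$ be Hermitian and set $\mathcal M(u)=\sum_{\ell=1}^pu_\ell M_\ell$. Consider the problem of minimizing $c^Tu$ subject to $\Phi_{M_0+\mathcal M(u)}\succeq0$ on the imaginary axis, that is,

$$
\min_{u,X}\ \{c^Tu:\ S\doteq M_0+\mathcal M(u)+\mathcal K(X)\succeq0\}.
\tag{4.1}
$$

The map $(u,X)\mapsto\mathcal M(u)+\mathcal K(X)$ is assumed to be injective. Let $\lambda_t$ denote the Newton decrement of $f_t=tc^Tu-\ln\det S$. At a point with $S\succ0$, define

$$
\chi\doteq\max_{u\ne0}\frac{\|\mathcal M(u)\|_S}{\min_X\|\mathcal M(u)+\mathcal K(X)\|_S},
$$

with $\chi=1$ if $p=0$.

**Theorem 4.1.** *Assume that a strictly feasible point of (4.1) with $\lambda_{t_0}\le1/100$ is given for some $t_0>0$, and let $\chi_0$ be the value of $\chi$ there. A strictly feasible point whose objective is within $\epsilon$ of the optimum can be computed in*

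$$
O\Big(\sqrt\nu\,\ln\big(2+\tfrac{\nu}{t_0\epsilon}\big)+\ln\chi_0\Big)
$$

*iterations, each of which costs $O((p+1)\nu^3+p^2\nu^2)$ flops.*

*Proof.* Let $\Delta S$ be the change in $S$ produced by the exact Newton step. The Newton equations state that $Z=S^{-1}-S^{-1}\Delta S\,S^{-1}$ satisfies

$$
\mathcal K^*(Z)=0,\qquad\langle M_\ell,Z\rangle=tc_\ell\quad(\ell=1,\dots,p).
$$

Hence $\beta(S^{-1})\le\lambda_t$, and Theorem 3.1 applies to $W=S^{-1}$ whenever $\lambda_t\le1/40$. In that case $Z\succ0$ as well, so the objective is within $\langle S,Z\rangle/t\le2\nu/t$ of the optimum.

Define a *sweep* as the replacement of each $\hat M_\ell=V^*M_\ell V$, $\ell\ge1$, by

$$
\hat M_\ell-\tfrac12\hat{\mathcal K}(\mathcal L^*\mathcal L)^{-1}\hat{\mathcal K}^*(\hat M_\ell).
$$

A sweep adds to $M_\ell$ an element of the range of $\mathcal K$. It thus amounts to a linear change of the variable $X$, leaving $u$ and $S$ unchanged. For every $u$, it preserves the component of $V^*\mathcal M(u)V$ orthogonal to the range of $\hat{\mathcal K}$. By Theorem 3.1, it multiplies the norm of the other component by at most $21/22$. Consequently, $O(1+\ln\chi_0)$ initial sweeps ensure that $\chi^2\le2$.

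Suppose now that $\lambda_t\le1/100$ and $\chi^2\le2$. One iteration consists of three steps.

*Step 1.* Multiply $t$ by $1+1/(100\sqrt\nu)$. The barrier has parameter $\nu$, so the decrement becomes at most $0.0201$.

*Step 2.* Compute an approximate Newton direction. Since $\chi^2\le2$, the Hessian form $\|\mathcal M(u)+\mathcal K(X)\|_S^2$ lies between $1-1/\sqrt2$ and $1+1/\sqrt2$ times $\|\mathcal M(u)\|_S^2+\|\mathcal K(X)\|_S^2$. Precondition the first term by itself, through the Gram matrix of the $\hat M_\ell$, and the second by $\mathcal L^*\mathcal L$. The condition number is at most $22(3+2\sqrt2)<130$. Twelve conjugate gradient steps thus give the Newton direction with relative error at most $1/4$ in the local norm.

This direction has length at most $\varrho=0.0252$. By self-concordance [15], a full step leads to a strictly feasible point with

$$
\lambda_t\le\frac1{1-\varrho}\Big(\frac{0.0201}4+\frac{\varrho^2}{1-\varrho}\Big)<\frac1{100}.
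$$

*Step 3.* Restore the bound on $\chi$. The new slack matrix lies between $(1-\varrho)S$ and $(1+\varrho)S$, so that $\chi^2\le2(1+\varrho)^2/(1-\varrho)^2<2.22$. Three sweeps at the new point give $\chi^2\le1+1.22\,(21/22)^6<2$.

An iteration involves one Riccati equation, $O(p+1)$ Lyapunov equations and matrix products, and one Gram matrix of order $p\le\nu^2$. The stated cost follows. The number of iterations follows from step 1 and the bound $2\nu/t$. ∎

For $p=0$, the Newton system of this proof is the one for the analytic center considered in [3]. As soon as the decrement is at most $1/40$, Theorem 3.1 solves it to relative accuracy $\delta$ in $O(\nu^3\log(2/\delta))$ flops.

## 5. Computational aspects on the unit circle

For block Toeplitz matrices, the iteration can be carried out without forming any dense matrix of order $nm$.

**Theorem 5.1.** *Let $T\succ0$ be block Toeplitz, with $n+1\ge2$ block rows of size $m$ and condition number at most a given $\kappa$. Let $C$ be Hermitian and supported on its first block row and column. Let $U$ be the Hermitian block Toeplitz matrix such that*

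$$
\langle T^{-1}UT^{-1},U'\rangle=\langle C,U'\rangle
$$

*for all Hermitian block Toeplitz $U'$. For $0<\delta<1$, a Hermitian block Toeplitz matrix $\tilde U$ with $\|\tilde U-U\|_T\le\delta\|U\|_T$ can be computed deterministically in $nm^3\Lambda^{O(1)}$ flops, where $\Lambda\doteq\ln(8nm\kappa/\delta)$.*

Every linear functional on Hermitian block Toeplitz matrices is represented by such a $C$, so the right-hand side is arbitrary. All constants implied in this section are absolute.

### 5.1. Hierarchical structure

Bisect the set of block indices recursively. The *hierarchical rank* of a matrix is the largest rank of a submatrix whose rows and columns are indexed by two sibling intervals. These submatrices are stored in factored form, and the diagonal $m\times m$ blocks are stored in full. Matrices with only $m$ rows or columns are also stored in full. A $2\times2$ array of matrices is handled by interleaving the block indices.

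The following facts are standard [2, 8]. For hierarchical rank $r\ge m$, sums, products, and inverses of positive definite matrices can be formed exactly in $nmr^2\log^{O(1)}(2n)$ flops. The results have hierarchical rank $O(r\log2n)$. General inverses reduce to this case through $Y^{-1}=(Y^*Y)^{-1}Y^*$.

At the same cost, singular value decompositions of the stored submatrices give a best Frobenius approximation $[Y]_{r'}$ of any smaller hierarchical rank $r'$. It can be taken Hermitian if $Y$ is. If $Y$ is within $\epsilon$ of a matrix of hierarchical rank $r'$, optimality and the triangle inequality give

$$
\|[\tilde Y]_{r'}-Y\|\le2\|\tilde Y-Y\|+\epsilon\quad\text{for every }\tilde Y.
\tag{5.1}
$$

Three terms will be used.

- A number or a matrix is *moderate* if its norm is at most $\exp(\Lambda^{O(1)})$.
- A moderate matrix is *compressible* if, for every $\epsilon\in(0,1)$, it is within $\epsilon$ of a matrix of hierarchical rank $m(\Lambda+\ln\epsilon^{-1})^{O(1)}$.
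- A compressible matrix is *available* if, for any prescribed $\epsilon=\exp(-\Lambda^{O(1)})$, such an approximation can be computed in $nm^3\Lambda^{O(1)}$ flops.

Moderate matrices of rank $O(m)$ are compressible. Compressibility is preserved by a bounded number of sums, products, adjoints, and moderate inverses. For longer computations it has to be established beforehand for each intermediate result.

**Lemma 5.2.** *Consider a sequence of $\Lambda^{O(1)}$ sums, moderate scalar multiples, products, adjoints, and inverses, applied to available matrices. If all the exact intermediate results are compressible, with uniform constants, then the final result is available.*

*Proof.* Truncate after each operation to a rank sufficient for accuracy $\epsilon'$. By (5.1), and since all operands and inverses are moderate, an error bound $\eta$ becomes at most $\exp(\Lambda^{O(1)})(\eta+\epsilon')$, provided that $\eta$ is small enough. The total amplification is moderate and independent of $\epsilon'$. Hence a choice $\epsilon'=\exp(-\Lambda^{O(1)})$ keeps every error as small as required. ∎

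We shall also use the formulas

$$
\frac1x=\int_{-\infty}^\infty e^{t-xe^t}dt,\qquad
\sqrt x=\frac2\pi\int_{-\infty}^\infty\frac{xe^t}{x+e^{2t}}\,dt.
\tag{5.2}
$$

The integrands are analytic in a fixed strip and decay exponentially. The truncated trapezoidal rule therefore has error at most $\epsilon$ with $(\Lambda+\ln\epsilon^{-1})^{O(1)}$ nodes, uniformly over $x>0$ such that $x$ and $1/x$ are moderate [19]. By the second formula, an available positive definite matrix with moderate inverse has an available square root.

### 5.2. Displacement structure

Let $\Omega$ be as in (2.2). A matrix is said to be of *shift type* if it has the form $J^{-1}(j\Omega+E)J$, where $J$ and $J^{-1}$ are compressible and $E$ is moderate of rank $O(m)$. If $A_1$ is of shift type, then so is $-A_1^*$.

**Lemma 5.3.** *Let $A_1$ and $A_2$ be of shift type. If $Y$ is moderate and $A_1Y-YA_2$ is compressible, then $Y$ is compressible.*

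*Proof.* Replacing $Y$ by $J_1YJ_2^{-1}$ and absorbing terms of rank $O(m)$, one may assume that $R=\Omega Y-Y\Omega$ is compressible. The off-diagonal blocks of $Y$ are $R_{kl}/(\omega_k-\omega_l)$.

On a pair of sibling intervals, $\omega_k-\omega_l$ has constant sign, and its modulus lies between $\pi/(n+1)$ and $2(n+1)$. The first formula in (5.2) approximates its reciprocal by a short sum of products of a function of $k$ and a function of $l$. Entrywise multiplication by this sum multiplies the rank by at most the number of terms. ∎

The matrix sign function takes the value $\pm1$ on the half-plane $\pm\operatorname{Re}s>0$.

**Lemma 5.4.** *Let*

$$
\Gamma=\begin{bmatrix}A_1&G\\Q&A_2\end{bmatrix}
$$

*be available, with $A_1,A_2$ of shift type and $G$ of rank $O(m)$. If $\sup_{\omega\in\mathbb R}\|(j\omega I-\Gamma)^{-1}\|_2$ is moderate, then $\operatorname{sign}\Gamma$ is available.*

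*Proof.* First, every moderate matrix $\Sigma$ commuting with $\Gamma$ is compressible. Indeed, modulo moderate matrices of rank $O(m)$, commutation gives

$$
\begin{aligned}
A_1\Sigma_{12}-\Sigma_{12}A_2&\equiv0,&
A_1\Sigma_{11}-\Sigma_{11}A_1&\equiv\Sigma_{12}Q,\\
A_2\Sigma_{22}-\Sigma_{22}A_2&\equiv-Q\Sigma_{12},&
A_2\Sigma_{21}-\Sigma_{21}A_1&\equiv\Sigma_{22}Q-Q\Sigma_{11}.
\end{aligned}
$$

Lemma 5.3 applies to $\Sigma_{12}$, then to the diagonal blocks, and then to $\Sigma_{21}$.

Consider now the iteration $\Sigma^{(0)}=\Gamma$, $\Sigma^{(k+1)}=\frac12\big(\Sigma^{(k)}+(\Sigma^{(k)})^{-1}\big)$. One has $\Sigma^{(k)}=r_k(\Gamma)$, where $r_k$ is the odd rational function defined by

$$
\frac{r_k(s)-1}{r_k(s)+1}=\Big(\frac{s-1}{s+1}\Big)^{2^k}.
$$

Let $\alpha\ge2$ be a moderate bound for $\|\Gamma\|_2$ and for the resolvent on the imaginary axis. The spectrum lies inside the two regions $|s|\le2\alpha$, $\pm\operatorname{Re}s\ge1/(2\alpha)$. On their boundaries, the resolvent has norm at most $2\alpha$. In the right-hand region,

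$$
\Big|\frac{s-1}{s+1}\Big|^2\le1-\frac{2}{\alpha(2\alpha+1)^2}.
$$

Cauchy's formula then shows that the iterates and their inverses are uniformly moderate. It also shows that $O(\ln\alpha+\ln\ln(3/\epsilon))$ steps give $\operatorname{sign}\Gamma$ within $\epsilon$. All these matrices commute with $\Gamma$, so they are uniformly compressible, and Lemma 5.2 applies. ∎

### 5.3. Implementation

*Proof of Theorem 5.1.* Discarding the case $C=0$, scale the data so that $\operatorname{tr}T=1$ and $\|C\|=1$. Then $T^{-1}$ is moderate. We use the pair (2.2), the moment matrix $W=\mathcal F^*T\mathcal F$, and $\Delta_0=V^*\mathcal F^*C\mathcal FV$. The last matrix has rank at most $2m$ and norm at most 1.

*Step 1: the normalized pair.* The last block column and the diagonal blocks of $W$ are obtained by fast Fourier transforms. Its other blocks are determined by

$$
j(\Omega W_{11}-W_{11}\Omega)=-BW_{21}-W_{12}B^*.
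$$

The proof of Lemma 5.3 is constructive in this case, so $W_{11}$ is available. Hence $V$, $V^{-1}$, $\hat A$, $\hat B$, and $\Delta_0$ are available. By (2.4), $\hat A$ is of shift type. It is also skew-Hermitian.

Define

$$
\mu\doteq\inf_{\omega\in\mathbb R}\sigma_{\min}[\,j\omega I-\hat A\;\ \hat B\,].
$$

Let us check that $1/\mu$ is moderate. Given $\omega$, let $\omega_k$ be a nearest node. Given a vector $x$, let $x'$ be $x$ with its block $x_k$ removed. The other nodes are at distance at least $1/(n+1)$ from $\omega$, so

$$
\|x'\|\le(n+1)\|(j\omega I-A)^*x\|,\qquad \|x_k\|\le\|B^*x\|+\|B\|_2\|x'\|.
$$

This proves the claim for $(A,B)$. It carries over to $(\hat A,\hat B)$, because

$$
[\,j\omega I-\hat A\;\ {-\hat B}\,]=L^{-1}[\,j\omega I-A\;\ {-B}\,]V.
$$

If $\hat Av=j\omega v$, then $(\hat A^*X+X\hat A)v=-(j\omega I-\hat A)^*Xv$. Summing over an orthonormal basis of eigenvectors of $\hat A$ gives

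$$
\|\hat{\mathcal K}(X)\|\ge\mu\|X\|.
\tag{5.3}
$$

*Step 2: the Riccati equation.* Testing (3.1) on a top eigenvector of $\Theta$ gives $\|\Theta\|_2\le\|\hat B\|_2$. The inverse $P=\Theta^{-1}$ satisfies

$$
P\hat A+\hat A^*P=I-P\hat B\hat B^*P.
$$

Taking traces yields $\|P\hat B\|^2=N$. Hence $\|\hat{\mathcal K}(P)\|\le3N$, and $P$ is moderate by (5.3). Furthermore, (3.1) implies

$$
(j\omega I-A_+)(j\omega I-A_+)^*=(j\omega I-\hat A)(j\omega I-\hat A)^*+\hat B\hat B^*.
$$

The resolvent of $A_+$ on the imaginary axis is therefore bounded by $1/\mu$.

The following identities are checked directly:

$$
\begin{bmatrix}\hat A&\hat B\hat B^*\\I&-\hat A^*\end{bmatrix}
=\begin{bmatrix}I&\Theta\\0&I\end{bmatrix}
\begin{bmatrix}A_+&0\\I&-A_+^*\end{bmatrix}
\begin{bmatrix}I&-\Theta\\0&I\end{bmatrix},
\tag{5.4}
$$

$$
\operatorname{sign}\begin{bmatrix}A_+&0\\R&-A_+^*\end{bmatrix}
=\begin{bmatrix}-I&0\\-2\mathcal L^{-1}(R)&I\end{bmatrix},\qquad
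\operatorname{sign}\begin{bmatrix}-A_+^*&0\\R&A_+\end{bmatrix}
=\begin{bmatrix}I&0\\-2\mathcal L^{-*}(R)&-I\end{bmatrix}.
\tag{5.5}
$$

The factorization (5.4) shows that its left-hand side has a moderate resolvent on the imaginary axis. Its sign is thus available by Lemma 5.4.

The second block row of this sign is $[\,2H\;\ I-2H\Theta\,]$, where $H=-\mathcal L^{-1}(I)\succ0$. Testing $\mathcal L(H)=-I$ on a bottom eigenvector of $H$ gives $\|H^{-1}\|_2\le2\|A_+\|_2$. Consequently $\Theta$, $\Theta^{-1}$, and $A_+$ are available.

*Step 3: the Lyapunov equations.* Equation (3.1) can be rewritten as

$$
A_+=\Theta\big(-\hat A^*-\Theta^{-1}\hat B\hat B^*\big)\Theta^{-1}.
$$

Thus $A_+$ is of shift type. By (5.5) and Lemma 5.4, both $\mathcal L^{-1}$ and $\mathcal L^{-*}$ map available Hermitian matrices to available matrices.

*Step 4: the solution is compressible.* The matrices $\Delta_*$ and $X_*$ of Lemma 2.1 are moderate, the latter by (5.3). The equation $\hat{\mathcal K}^*(\Delta_*)=0$ shows that $\hat A(\Delta_*)_{11}+(\Delta_*)_{11}\hat A^*$ has rank at most $2m$. By Lemma 5.3, $(\Delta_*)_{11}$ is compressible. The same lemma applied to

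$$
\hat A^*X_*+X_*\hat A=(\Delta_*-\Delta_0)_{11}
$$

shows that $X_*$ is compressible. Hence so is $Y_*\doteq\mathcal L(X_*)$.

*Step 5: the iteration.* Set $\mathcal G=\hat{\mathcal K}\mathcal L^{-1}$. By Theorem 3.1, its singular values lie in $[1/3,1]$. The map

$$
\mathcal R(Y)=Y-\mathcal G^*\big(\Delta_0+\mathcal G(Y)\big)
$$

therefore contracts the Frobenius norm by a factor $8/9$. Its fixed point is $Y_*$, and $\|Y_*\|\le3$. The variable $Y$ is used because the contraction then holds in the norm for which truncation is optimal.

Fix $\epsilon=\exp(-\Lambda^{O(1)})$. By step 4, there is $r=m\Lambda^{O(1)}$ such that $Y_*$ is within $\epsilon$ of hierarchical rank $r$. Starting from $Y_0=0$, compute a Hermitian matrix within $\epsilon$ of $\mathcal R^{12}(Y_k)$, and truncate it to rank $r$ to obtain $Y_{k+1}$. Since $(8/9)^{12}<1/4$, inequality (5.1) gives

$$
\|Y_{k+1}-Y_*\|\le\tfrac12\|Y_k-Y_*\|+3\epsilon.
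$$

Each $Y_k$ is moderate and has hierarchical rank at most $r$. Each round involves a fixed number of Lyapunov equations, so it costs $nm^3\Lambda^{O(1)}$ flops by step 3, uniformly in $k$. After $O(\ln\epsilon^{-1})$ rounds, evaluating $\Delta_0+\mathcal G(Y_k)$ gives a matrix $\tilde\Delta$ within $8\epsilon$ of $\Delta_*$.

Finally, compute the first block column of $\mathcal FV\tilde\Delta V^*\mathcal F^*$, replace its top block by its Hermitian part, and let $\tilde U$ be the Hermitian block Toeplitz matrix that it defines. The error $\|\tilde U-U\|_T$ is at most a moderate multiple of $\epsilon$.

To make this a relative error, test the Newton system on the Hermitian block Toeplitz matrix $U'$ having the same first block column as $C$. One has $\langle C,U'\rangle=1$ and $\|U'\|\le\sqrt{n+1}$, so that

$$
\|U\|_T\ge\frac1{\sqrt{n+1}\,\|T^{-1}\|_2}.
$$

A suitable $\epsilon=\exp(-\Lambda^{O(1)})$ therefore yields relative accuracy $\delta$. ∎

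### 5.4. Complexity of a Newton step

The dual problem of [6] has $q$ variables in a space of dimension $d=(2n+1)m^2$, and its Hessian is factored in $O(q^3)$ flops. This is efficient for small $q$.

Theorem 5.1 addresses the opposite situation. If the dual variable is subject to $p=d-q$ linear equations, its Newton direction is a combination of $p+1$ solutions of (2.3). The coefficients are given by a system of order $p$. When both $q$ and $d-q$ are large, a large dense system remains.

## 6. Conclusion

At a positive definite moment matrix, the least squares form of the Newton system is equivalent to the square of a Lyapunov operator, with a universal factor of 9. This gives cubic-cost interior-point iterations for frequency-domain problems with few parameters and any number of inputs. For block Toeplitz matrices, it gives a Newton solver whose cost is within a polylogarithmic factor of the known cost of the gradient.

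The algorithms of sections 3 and 4 use only standard dense routines. Theorem 5.1, in contrast, is an asymptotic result whose logarithmic exponent is large and has not been optimized. Rounding errors have not been analyzed. Objectives or additional constraints involving the Lyapunov variable move the scaling matrix away from the moment matrices and are not covered.

## References

[1] B. Alkire and L. Vandenberghe, *Convex optimization problems involving finite autocorrelation sequences*, Math. Program., 93 (2002), pp. 331–359.

[2] S. Ambikasaran and E. Darve, *An O(N log N) fast direct solver for partial hierarchically semi-separable matrices*, J. Sci. Comput., 57 (2013), pp. 477–501.

[3] D. Bankmann, V. Mehrmann, Y. Nesterov, and P. Van Dooren, *Computation of the analytic center of the solution set of the linear matrix inequality arising in continuous- and discrete-time passivity analysis*, arXiv:1904.08202, 2019.

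[4] S. Chandrasekaran, M. Gu, X. Sun, J. Xia, and J. Zhu, *A superfast algorithm for Toeplitz systems of linear equations*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1247–1266.

[5] Y. Dolinsky and O. Zuk, *A unique inverse decomposition of positive definite matrices under linear constraints*, arXiv:2601.18662, 2026.

[6] Y. Genin, Y. Hachez, Yu. Nesterov, and P. Van Dooren, *Optimization problems over positive pseudopolynomial matrices*, SIAM J. Matrix Anal. Appl., 25 (2003), pp. 57–79.

[7] L. Grasedyck, W. Hackbusch, and B. N. Khoromskij, *Solution of large scale algebraic matrix Riccati equations by use of hierarchical matrices*, Computing, 70 (2003), pp. 121–165.

[8] W. Hackbusch, *Hierarchical Matrices: Algorithms and Analysis*, Springer, Heidelberg, 2015.

[9] W. Hackbusch, B. N. Khoromskij, and E. E. Tyrtyshnikov, *Approximate iterations for structured matrices*, Numer. Math., 109 (2008), pp. 365–383.

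[10] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, Cambridge, 1952.

[11] J. Harju Johansson and A. Hansson, *An inexact interior-point method for system analysis*, Internat. J. Control, 83 (2010), pp. 601–616.

[12] S. Jiang, B. Natura, and O. Weinstein, *A faster interior-point method for sum-of-squares optimization*, in Proceedings of ICALP, 2022.

[13] C.-Y. Kao, A. Megretski, and U. Jönsson, *Specialized fast algorithms for IQC feasibility and optimization problems*, Automatica, 40 (2004), pp. 239–252.

[14] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Clarendon Press, Oxford, 1995.

[15] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[16] D. Papp and S. Yıldız, *Sum-of-squares optimization without semidefinite programming*, SIAM J. Optim., 29 (2019), pp. 822–851.

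[17] J. D. Roberts, *Linear model reduction and solution of the algebraic Riccati equation by use of the sign function*, Internat. J. Control, 32 (1980), pp. 677–687.

[18] T. Roh and L. Vandenberghe, *Discrete transforms, semidefinite programming, and sum-of-squares representations of nonnegative polynomials*, SIAM J. Optim., 16 (2006), pp. 939–964.

[19] L. N. Trefethen and J. A. C. Weideman, *The exponentially convergent trapezoidal rule*, SIAM Rev., 56 (2014), pp. 385–458.

[20] L. Vandenberghe, V. Balakrishnan, R. Wallin, A. Hansson, and T. Roh, *Interior-point algorithms for semidefinite programming problems derived from the KYP lemma*, in Positive Polynomials in Control, Springer, Berlin, 2005, pp. 195–238.

[21] L. Vandenberghe and S. Boyd, *A primal-dual potential reduction method for problems involving matrix inequalities*, Math. Program., 69 (1995), pp. 205–236.

[22] J. C. Willems, *Least squares stationary optimal control and the algebraic Riccati equation*, IEEE Trans. Automat. Control, 16 (1971), pp. 621–634.
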